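# On Stability of the Equivalence between Asymptotic Exponential Family and Exponential Family of Markov Kernels

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Exponential families (e-families) of Markov kernels go back to Nakagawa and Kanaya [10], and their geometry was developed in [9, 5]. Asymptotic exponential families [13] come from universal coding, and require the exponential form only up to a remainder $o(n)$ in the log-likelihood. Takeuchi and Nagaoka [15] proved that the two notions agree on Markov models. Which models are exactly exponential has also been studied for tree models [14], reversible chains [17] and lumpable chains [16].

Most models are exponential only approximately. Suppose that a first order Markov model is close to an $m$-dimensional asymptotic e-family. Is it about as close to an $m$-dimensional e-family of Markov kernels? If not, does it help to use kernels of a higher order $L$? The question arises because the statistic of an asymptotic e-family may depend nonlinearly on the Markov type of a string, while that of an e-family of first order kernels must be linear in it.

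We answer both questions for finite alphabets. Closeness is measured by the log-likelihood ratio per symbol, and both this ratio and the remainder $o(n)$ are controlled uniformly over all strings. Over all models on transition graphs of diameter at most $\Delta$, the worst relative increase of the error caused by using kernels of order $L$ is

$$\min\{\sqrt{m+1},\ \Delta/L\}$$

up to absolute constant factors, for all $m$, $\Delta$ and $L$. Three consequences follow.

- For strictly positive kernels the equivalence is stable with factor 5, whatever the dimension and the alphabet. Yet for every $L$ there is a positive model for which order $L$ is not optimal.
- With forbidden transitions the factor can be of order $\sqrt m$. Memory proportional to $\Delta$ is sufficient, and in the worst case necessary, to bound it independently of $m$ and $\Delta$.
- Memory can therefore give an arbitrarily large gain in approximating a *first order* model at fixed dimension. For i.i.d. models it gives no gain.

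The theorem of [15] corresponds to zero error, and we know of no earlier quantitative version. The errors we compare are Kolmogorov widths. It is known that widths depend on the ambient normed space, by a factor that can be of order $\sqrt m$ (see [11] and its references). Projections onto cycle spaces of undirected graphs are studied in [2].

Our upper bounds combine the theorem of Kadec and Snobar [6], the closing of paths used in [15], and an averaging over windows familiar from asymptotically additive potentials [1]. The main work lies in the matching lower bounds. One of them uses a representation with bounded coefficients in the spirit of Kashin [7].

## 2 Exponential Family of Markov Kernels of Higher Order

Let $G=(\mathcal X,\mathcal E)$ be a finite strongly connected directed graph with at least two states. Let $\mathcal W(\mathcal X,\mathcal E)$ be the set of Markov kernels with support $\mathcal E$. A *path* of length $n$ is a string $x_0^n$ with $x_{t-1}x_t\in\mathcal E$ for $1\le t\le n$. It is a *loop* if $n\ge1$ and $x_0=x_n$, and a loop is *simple* if it has no other repeated state. We write $|\gamma|$ for length and $\bullet$ for concatenation. The *diameter* of $G$ is the largest length of a shortest path from one state to another.

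A *source* $q$ gives, for each $n$, a probability distribution whose support is the set of paths of length $n$. For two sources put

$$\delta(p,q)=\limsup_{n\to\infty}\frac1n\Big(\max_{x_0^n}\log\frac{p(x_0^n)}{q(x_0^n)}-\min_{x_0^n}\log\frac{p(x_0^n)}{q(x_0^n)}\Big).$$

The maximum is nonnegative and the minimum is nonpositive. Hence $\delta$ lies between the worst asymptotic difference of code lengths per symbol and twice that difference.

A *potential of order $L$* is a real function $F$ on the paths of length $L$, which we call *windows*. We regard it also as a potential of any higher order. The Perron–Frobenius normalization of [9], applied to the graph of blocks, gives a stationary Markov source $q_F$ of order $L$ with

$$\log q_F(x_0^n)=\sum_{t=L}^nF(x_{t-L}^t)-n\psi(F)+O(1) \tag{1}$$

uniformly in $x_0^n$. A kernel $w$ defines the source $q_{\log w}$. An *$m$-dimensional e-family of kernels of order $L$* is a family

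$$\{q_{C+\theta\cdot\boldsymbol F}:\theta\in\mathbb R^m\},$$

where $C,F_1,\dots,F_m$ are potentials of order $L$. We do not require linear independence, so dimension $m$ always means at most $m$.

For a loop $\gamma$, let $F(\gamma)$ be the sum of $F$ over the $|\gamma|$ windows in one period of the infinite repetition of $\gamma$. Define the seminorm

$$\|F\|=\sup_\gamma\frac{F(\gamma)}{|\gamma|}-\inf_\gamma\frac{F(\gamma)}{|\gamma|}.$$

Then

$$\delta(q_F,q_{F'})=\|F-F'\|. \tag{2}$$

Indeed, repeating loops in (1) gives "$\ge$". Closing an arbitrary path with a bounded number of edges gives "$\le$".

## 3 Approximation by Asymptotic Exponential Family

We call a family of sources $\{q_\theta:\theta\in\Theta\subset\mathbb R^m\}$ an *$m$-dimensional asymptotic e-family* if

$$\log q_\theta(x_0^n)=n\big(\theta\cdot\boldsymbol V(x_0^n)+C(x_0^n)-\psi(\theta)\big)+U_\theta(x_0^n), \tag{3}$$

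where $\max_{x_0^n}|U_\theta(x_0^n)|=o(n)$ for each $\theta$. The functions $\boldsymbol V$ and $C$ are arbitrary, and the sources need not be Markov.

Remark: In [15] the condition is imposed on second derivatives of $U_\theta$, and only for strings whose statistic stays away from the boundary. We use all strings and no derivatives. Every approximating family constructed below is an e-family of kernels, so adding the derivative condition to (3) would not change our results.

Let $\mathcal M=\{w_j\}_{j\in J}$ be a nonempty family in $\mathcal W(\mathcal X,\mathcal E)$, with sources $p_j$. It may be infinite or unbounded. Define

$$a_m(\mathcal M)=\inf_{S}\ \sup_{j\in J}\ \inf_{q\in S}\ \delta(p_j,q),$$

where $S$ ranges over the $m$-dimensional asymptotic e-families. Define $b_{m,L}(\mathcal M)$ in the same way, with $S$ ranging over the $m$-dimensional e-families of kernels of order $L$. By (1), $a_m\le b_{m,L}\le b_{m,1}$.

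We translate $a_m$ into a condition on loops. Given points $\theta_j\in\mathbb R^m$, put

$$N=\{(C+\theta_j\cdot V)_{j\in J}:C\in\mathbb R,\ V\in\mathbb R^m\}\subset\mathbb R^J .$$

This subspace has dimension at most $m+1$. Let $f_j$ be potentials of order 1 with $q_{f_j}=p_j$, and write $f(\gamma)=(f_j(\gamma))_{j\in J}$. We call $(f_j,\theta_j)_{j\in J}$ an *$\varepsilon$-fit* if for each loop $\gamma$ there is $v(\gamma)\in N$ with

$$\|f(\gamma)-v(\gamma)\|_\infty\le\varepsilon|\gamma|. \tag{4}$$

It suffices to check (4) on simple loops, since every loop decomposes into them. We set $v=0$ on paths of length zero.

**Lemma 1** If $a_m(\mathcal M)<2\varepsilon$, then $\mathcal M$ has an $\varepsilon$-fit.

*Proof:* Choose a family (3) and points $\theta_j$ with $\delta(p_j,q_{\theta_j})<2\varepsilon$. Let $c_n(j)$ be the midpoint between the maximum and the minimum of $n^{-1}\log(p_j/q_{\theta_j})$ over paths of length $n$. Then $|c_n(j)|\le\varepsilon$ for large $n$. Let $c(j)$ be its limit along one fixed free ultrafilter on $\{r!:r\ge1\}$, and put

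$$f_j=\log w_j+\psi(\theta_j)-c(j).$$

Fix a loop $\gamma$ and a finite subset of $J$. Let $n$ be a multiple of $|\gamma|$, and let $x_0^n$ be the repetition of $\gamma$. By (1), (3) and the strict inequality $\delta(p_j,q_{\theta_j})<2\varepsilon$, we can choose $n$ so that

$$\big|f_j(\gamma)/|\gamma|-\theta_j\cdot\boldsymbol V(x_0^n)-C(x_0^n)\big|\le\varepsilon$$

for all $j$ in that subset.

Thus the closed sets $\{v\in N:|f_j(\gamma)-v_j|\le\varepsilon|\gamma|\}$, $j\in J$, have the finite intersection property. Finitely many coordinates determine an element of $N$, so one of the finite intersections is compact. Hence all these sets have a common point. ∎

## 4 Stability of the Equivalence

Our main results are the following two theorems.

**Theorem 1** Let $G$ have diameter $\Delta$. For every nonempty $\mathcal M\subset\mathcal W(\mathcal X,\mathcal E)$, every $m\ge0$ and every $L\ge1$,

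$$a_m(\mathcal M)\le b_{m,L}(\mathcal M)\le\Big(1+\min\Big\{\sqrt{m+1},\ \frac{4\Delta}{L}\Big\}\Big)\,a_m(\mathcal M).$$

**Theorem 2** There is an absolute constant $c>0$ with the following property. For all integers $m\ge0$, $\Delta\ge1$ and $L\ge1$, there are a graph of diameter at most $\Delta$ and a finite family $\mathcal M$ of first order kernels on it such that $0<a_m(\mathcal M)<\infty$ and

$$b_{m,L}(\mathcal M)\ge\Big(1+c\min\Big\{\sqrt{m+1},\ \frac{\Delta}{L}\Big\}\Big)\,a_m(\mathcal M).$$

For $\Delta=1$ the kernels can be taken strictly positive.

Theorem 1 shows that $a_m=\lim_{L\to\infty}b_{m,L}$. It also shows that $a_m(\mathcal M)=0$ only if $\mathcal M$ lies in an $m$-dimensional e-family of first order kernels. To see this, note that $b_{m,1}=0$, and that first order potentials with $\|F-F'\|=0$ define the same kernel [15, Lemma 5]. In the finite-dimensional quotient by such differences, $m+2$ affinely independent points remain independent under small perturbations. So $\mathcal M$ lies in an affine subspace of dimension at most $m$.

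The proofs proceed through a series of lemmas.

### Upper Bounds

Suppose that $g$ maps the windows of length $L$ into $N$ and satisfies

$$\|f(\gamma)-g(\gamma)\|_\infty\le K\varepsilon|\gamma|\quad\text{for all loops }\gamma. \tag{5}$$

Its components have the form $g_j=C+\theta_j\cdot\boldsymbol F$, and $\|f_j-g_j\|\le2K\varepsilon$. Hence (2) gives $b_{m,L}\le2K\varepsilon$.

**Lemma 2** If $\mathcal M$ has an $\varepsilon$-fit, then $b_{m,L}\le2\varepsilon(1+4\Delta/L)$. In particular, $a_m\le2\varepsilon$.

*Proof:* Fix a state $o$. Let $\alpha_x$ be a shortest path from $o$ to $x$, and let $\beta_x$ be one from $x$ to $o$. For a window $s=x_0^L$ define

$$g(s)=\frac1L\Big(v(\alpha_{x_0}\bullet s\bullet\beta_{x_L})-v(\alpha_{x_L}\bullet\beta_{x_L})\Big)\in N.$$

The two loops have total length at most $L+4\Delta$. By (4), $g(s)$ is within $\varepsilon(1+4\Delta/L)$ of

$$\frac1L\big(f(s)+f(\alpha_{x_0})-f(\alpha_{x_L})\big),$$

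where $f$ of a path is the sum over its edges. Sum this expression over the windows of a loop $\gamma$. Each edge is counted $L$ times and the terms in $\alpha$ cancel, so the sum is $f(\gamma)$. Thus (5) holds with $K=1+4\Delta/L$. Letting $L\to\infty$ gives the last claim. ∎

**Lemma 3** If $\mathcal M$ has an $\varepsilon$-fit, then $b_{m,1}\le2\varepsilon(1+\sqrt{m+1})$.

*Proof:* Every $d$-dimensional subspace of a Banach space is the range of a projection of norm at most $\sqrt d$ [6]. Let $P$ be such a projection of $\ell_\infty(J)$ onto $N\cap\ell_\infty(J)$. There is a linear map $\Pi:\mathbb R^J\to N$ that equals $P$ on $\ell_\infty(J)$ and the identity on $N$, because these prescriptions agree on the intersection. Put $g(xy)=\Pi f(xy)$. Then

$$f(\gamma)-g(\gamma)=(I-P)\big(f(\gamma)-v(\gamma)\big),$$

which gives (5) with $K=1+\sqrt{m+1}$. ∎

Lemmas 1, 2 and 3 prove Theorem 1.

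Remark: If $\mathcal M$ consists of i.i.d. sources on $\mathcal E=\mathcal X^2$, then $f(xy)$ in Lemma 1 depends only on $y$. The choice $g(xy)=v(yy)$ gives (5) with $K=1$. So i.i.d. e-families already achieve the infimum $a_m$.

### Lower Bounds

To bound $b_{m,L}$ from below, we must exclude every e-family, whatever parameters it assigns to the members of $\mathcal M$. The next lemma allows us to prescribe these parameters.

**Lemma 4** Let $J$ be finite, and let $(f_j,\theta_j)_{j\in J}$ be an $\varepsilon$-fit on $G$ with $\theta_j\in\mathbb R^m$. Assume that

$$\max_j\|f_j-C-\theta_j\cdot\boldsymbol F\|\ge\eta \tag{6}$$

for all potentials $C,F_1,\dots,F_m$ of order $L$. Then for each $\eta'<\eta$ there are a graph $G'$ and a finite family $\mathcal M$ on it with

$$a_m(\mathcal M)\le2\varepsilon,\qquad b_{m,L}(\mathcal M)\ge\eta'.$$

The graph $G'$ has at most $2\sqrt{m+1}$ more states than $G$, and its diameter exceeds that of $G$ by at most 1. If $G$ is complete with all self-loops, so is $G'$.

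*Proof:* We may assume that the $\theta_j$ affinely span $\mathbb R^m$. Otherwise add indices with $f_j=0$, choosing each new $\theta_j$ outside the affine hull of the previous ones. Each $v(\gamma)$ extends by zero to the new indices, so (4) and (6) persist.

Choose an edge $zz'$ with $z\ne z'$, and replace each of $z,z'$ by $\lceil\sqrt{m+1}\rceil$ copies. Join two states of the new graph $G'$ whenever their originals are joined. Paths of $G$ lift with any choice of copies, which gives the stated properties of $G'$. We identify $G$ with the subgraph formed by the first copies.

Choose $m$ edges outside $G$ that lead from a copy of $z$ to a copy of $z'$. Let $\boldsymbol\chi=(\chi_1,\dots,\chi_m)$ be their indicators. Lift $f_j$ to $G'$, and put

$$f_j^T=f_j+T\,\theta_j\cdot\boldsymbol\chi\qquad(T>0).$$

The added term takes values in $N$, so $(f^T_j,\theta_j)$ is again an $\varepsilon$-fit. By Lemma 2, the corresponding family $\mathcal M_T$ has $a_m\le2\varepsilon$.

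Suppose that $b_{m,L}(\mathcal M_T)<\eta'$ for all $T$. Then there are potentials $g_j^T$ of order $L$, lying in an affine subspace of dimension at most $m$, with $\|f_j^T-g_j^T\|<\eta'$. We work modulo potentials of seminorm zero, so that $\|\cdot\|$ is a norm on a finite-dimensional space.

In this space the $\chi_i$ are linearly independent. To check this, compare a simple loop of $G$ through $zz'$ with its $m$ modifications through the chosen edges. Moreover, $g_j^T/T\to\theta_j\cdot\boldsymbol\chi$ as $T\to\infty$.

Choose $j_0,\dots,j_m$ with $\theta_{j_0},\dots,\theta_{j_m}$ affinely independent. For large $T$ the points $g^T_{j_i}$ are affinely independent, and therefore

$$g_j^T=\sum_{i=0}^m\lambda^T_{ji}\,g^T_{j_i},\qquad\sum_{i=0}^m\lambda^T_{ji}=1. \tag{7}$$

Dividing by $T$ shows that $\lambda_{ji}^T$ converges to the $i$-th barycentric coordinate of $\theta_j$.

Now restrict to $G$, where $\boldsymbol\chi=0$. The restriction of $g_j^T$ is within $\eta'$ of $f_j$. Along a subsequence these restrictions converge to potentials $g_j$ with $\|f_j-g_j\|\le\eta'$. By (7), $g_j$ is an affine function of $\theta_j$. This contradicts (6). ∎

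The first example gives the lower bound when $\min\{\sqrt{m+1},\Delta/L\}$ is bounded.

**Lemma 5** For each $r\ge1$ there are a graph $G_r$ of diameter at most $3r-2$ and four potentials on it that form a $1$-fit with all $\theta_j=0$. For every $L\ge1$ they satisfy (6) with

$$\eta=2\Big(1+\frac{r}{10r+5L}\Big).$$

The graph $G_1$ is complete with all self-loops.

*Proof:* Let $G_1$ have the six states $O,O',A_{+},A_{-},B_{+},B_{-}$. For signs $\sigma,\tau$ define $f_{\sigma\tau}$ by

$$\sigma\tau\, f_{\sigma\tau}=\begin{cases}(4+2\sigma s)/5&\text{on }OA_s\text{ and }A_sO'\quad(s=\pm1),\\ (4+2\tau t)/5&\text{on }O'B_t\text{ and }B_tO\quad(t=\pm1),\\ 1&\text{on }OO\text{ and }O'O',\\ -1&\text{on }A_+A_+,\\ 0&\text{on all other edges.}\end{cases}$$

Here $N$ consists of the constant vectors. So (4) asks that the four values $f_{\sigma\tau}(\gamma)$ lie in an interval of length $2|\gamma|$.

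This is clear for self-loops. If a simple loop contains an edge of the last kind, then

$$|f_{\sigma\tau}(\gamma)|\le\tfrac65(|\gamma|-1)\le|\gamma|,$$

because $|\gamma|\le6$. The remaining simple loops are $OA_sO'B_tO$, of length 4. On such a loop the four values are $st$ times $24/5,\ 8/5,\ -16/5,\ -16/5$, and they span an interval of length 8.

Obtain $G_r$ by subdividing every edge other than a self-loop into $r$ edges, each carrying the original value. This preserves (4), and the diameter is at most $(r-1)+r+(r-1)$.

Let $\gamma_{st}$ be the subdivided loop $OA_sO'B_tO$ with $L$ self-loops inserted at each of $O$ and $O'$. Its length is $\ell=4r+2L$, and

$$st\,f_{st}(\gamma_{st})=\ell+4r/5.$$

No window of length $L$ meets both a state depending on $s$ and a state depending on $t$. Hence, for any potential $C$ of order $L$, the value $C(\gamma_{st})$ is a function of $s$ plus a function of $t$. It follows that $\sum_{s,t}st\,C(\gamma_{st})=0$. With $\gamma_0=A_+A_+$ we obtain

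$$\frac14\sum_{s,t}st\Big(\frac{(f_{st}-C)(\gamma_{st})}{\ell}-(f_{st}-C)(\gamma_0)\Big)=2+\frac{4r}{5\ell}=\eta.$$

Each summand is at most $\|f_{st}-C\|$, which proves (6). ∎

For large ratios we shall make $k$ separate choices along one loop, each among $2k$ alternatives. To keep the dimension of order $k^2$, we need a small set of test loops.

Let $\Xi$ be the set of $k\times k$ matrices having exactly one nonzero entry in each row, equal to $\pm1$. The inner product and the norms of matrices below are entrywise.

**Lemma 6** Let $n=5000k^2$. There are $\xi_1,\dots,\xi_n\in\Xi$ with $\sum_j\xi_j=0$ such that every $\zeta\in\Xi$ can be written as

$$\zeta=\frac1n\sum_{j=1}^ny_j\xi_j,\qquad|y_j|\le10k. \tag{8}$$

*Proof:* Let $\xi$ be uniform on $\Xi$. Put

$$\rho(h)=E|\langle h,\xi\rangle|,\qquad\mu(z)=\max\{\|z\|_\infty,\ \|z\|_2/\sqrt k\}.$$

We first show that

$$\langle h,z\rangle\le5k\,\mu(z)\,\rho(h)\quad\text{for all }h,z. \tag{9}$$

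Let $\pi_i$ be the column of the nonzero entry in row $i$ of $\xi$, and let $Z=\sum_iz(i,\pi_i)^2$. Then $EZ\le\mu(z)^2$. The sum without its $i$-th term is independent of $\pi_i$, and it is at most $2\mu(z)^2$ with probability at least $1/2$. Thus the event $\Omega=\{Z\le3\mu(z)^2\}$ satisfies $\Pr(\Omega\mid\pi_i)\ge1/2$ for each $i$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\langle h,z\rangle&\le k\,E\sum_i|h(i,\pi_i)z(i,\pi_i)|\le2k\,E\Big[1_\Omega\sum_i|h(i,\pi_i)z(i,\pi_i)|\Big]\\&\le2\sqrt3\,k\,\mu(z)\,E\Big(\sum_ih(i,\pi_i)^2\Big)^{1/2}.\end{aligned}$$

For independent uniform signs $\epsilon_i$, Khintchine's inequality states that $\|u\|_2\le\sqrt2\,E|\sum_i\epsilon_iu_i|$ [12]. So the last expectation is at most $\sqrt2\,\rho(h)$. Since $2\sqrt6<5$, this proves (9). In particular, $\rho$ is a norm.

Let $n'=2500k^2$, take independent copies $\xi_1,\dots,\xi_{n'}$ of $\xi$, and let $\bar\xi$ be their mean. We have

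$$E\|\bar\xi\|_2^2=\frac{k}{n'},\qquad E\|\bar\xi\|_4^4\le\frac{k^2}{n'^4}\Big(\frac{n'}{k}+\frac{3n'^2}{k^2}\Big)\le\frac4{n'^2}.$$

Hence $E\mu(\bar\xi)\le(1+\sqrt2)/\sqrt{n'}$.

We use symmetrization and the contraction inequality [8, Chapter 4], which gives

$$E\sup_{u\in\mathcal U}\sum_j\epsilon_j|u_j|\le E\sup_{u\in\mathcal U}\sum_j\epsilon_ju_j$$

for every bounded set $\mathcal U$ of vectors. Together with the symmetry of $\xi$ and (9), they yield

$$E\sup_{\rho(h)\le1}\Big(\rho(h)-\frac1{n'}\sum_j|\langle h,\xi_j\rangle|\Big)\le2E\sup_{\rho(h)\le1}\langle h,\bar\xi\rangle\le\frac{10k(1+\sqrt2)}{\sqrt{n'}}<\frac12.$$

Fix a sample for which the supremum on the left is at most $1/2$. Since $\mu(\zeta)=1$ for $\zeta\in\Xi$, (9) gives

$$\langle h,\zeta\rangle\le\frac{10k}{n'}\sum_j|\langle h,\xi_j\rangle|\quad\text{for all }h.$$

The right side is the support function of the compact convex set $\{n'^{-1}\sum_jy_j\xi_j:|y_j|\le10k\}$. So $\zeta$ belongs to this set. Finally, append the matrices $-\xi_j$, with coefficients $-y_j$. ∎

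**Lemma 7** Let $k,L\ge1$, $m\ge5000k^2$ and $\ell=k(L+2)$. There is a graph with $k(2\lceil\sqrt{2k}\rceil+L)$ states and diameter at most $\ell$ that carries a finite $\varepsilon$-fit with $\theta_j\in\mathbb R^m$ satisfying (6), where

$$\varepsilon=\frac{10k}{\ell},\qquad\eta=\frac{2k^2}{\ell}.$$

*Proof:* Arrange $k$ stages in a circle, each consisting of $L+2$ consecutive layers. The first two layers of a stage have $\lceil\sqrt{2k}\rceil$ states each, and the other $L$ layers have one state each. Join every state to every state of the next layer. This graph has the stated size and diameter.

In each stage, label the edges between the first two layers by the $2k$ signed unit vectors $\pm e_1,\dots,\pm e_k$ of $\mathbb R^k$, using each label at least once. A simple loop goes around the circle once and has length $\ell$. Its labels form the rows of a matrix $\zeta\in\Xi$. Fix one edge for each stage and label, and let $\gamma_\zeta$ be the loop through the fixed edges specified by $\zeta$.

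Take $\xi_1,\dots,\xi_n$ from Lemma 6. By (8) they span $\mathbb R^{k\times k}$, so the symmetric operator

$$\Gamma h=\frac1n\sum_j\langle h,\xi_j\rangle\xi_j$$

is invertible. The matrices $\phi_j=\Gamma^{-1}\xi_j$ satisfy

$$\frac1n\sum_j\langle\phi_j,\zeta\rangle\xi_j=\zeta,\qquad\frac1n\sum_j\langle\phi_j,\xi_j\rangle=\operatorname{tr}(\Gamma^{-1}\Gamma)=k^2. \tag{10}$$

Let $f_j$ take the value $\pm\phi_j(i,a)$ on the edges of stage $i$ labelled $\pm e_a$, and the value zero on unlabelled edges. Its sum on a simple loop with label matrix $\zeta$ is $\langle\phi_j,\zeta\rangle$.

The subspace

$$N=\Big\{v\in\mathbb R^n:\sum_jv_j\xi_j=0\Big\}$$

contains the constants and has dimension at most $m$. So it has the form required in Section 3 for suitable $\theta_j\in\mathbb R^m$. By (8) and (10), the vector $(\langle\phi_j,\zeta\rangle-y_j)_j$ belongs to $N$. This proves (4) with $\varepsilon=10k/\ell$.

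Now let $g_j=C+\theta_j\cdot\boldsymbol F$ be of order $L$. A window contains $L+1$ states, so it cannot meet the first two layers of two successive stages. Hence $g_j(\gamma_\zeta)$ is a sum of $k$ terms, the $i$-th depending only on row $i$ of $\zeta$. As a vector indexed by $j$, each term belongs to $N$. Taking the odd part of each term, we get

$$g_j(\gamma_\zeta)-g_j(\gamma_{-\zeta})=2\langle h_j,\zeta\rangle,$$

with matrices $h_j$ such that $(h_j(i,a))_j\in N$ for every entry $(i,a)$.

In particular $\sum_jh_j(i,a)\xi_j(i,a)=0$ for every $(i,a)$, and so $\sum_j\langle h_j,\xi_j\rangle=0$. By (10),

$$\frac1n\sum_j\frac{(f_j-g_j)(\gamma_{\xi_j})-(f_j-g_j)(\gamma_{-\xi_j})}{\ell}=\frac{2k^2}{\ell}.$$

The $j$-th summand is at most $\|f_j-g_j\|$, which proves (6). ∎

*Proof of Theorem 2:* Put $x=\min\{\sqrt{m+1},\Delta/L\}$.

Suppose first that $x\le4000$. Apply Lemmas 5 and 4 with $r=\max\{1,\lfloor\Delta/3\rfloor\}$, so that $r\ge\Delta/5$. The resulting graph is complete with all self-loops if $r=1$, and has diameter at most $3r-1\le\Delta$ otherwise. We have

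$$\frac{r}{10r+5L}\ge\frac1{75}\min\{1,\Delta/L\}\ge\frac{x}{300000}.$$

So we can choose $\eta'$ with $\eta'/(2\varepsilon)\ge1+10^{-6}x$.

Suppose next that $x>4000$. Put $k=\lfloor x/100\rfloor\ge40$. Then

$$5000k^2\le(m+1)/2\le m,\qquad k(L+2)+1\le\Delta.$$

Apply Lemmas 7 and 4. Since $\eta/(2\varepsilon)=k/10$, we can choose $\eta'$ with

$$\frac{\eta'}{2\varepsilon}=\frac k{11}\ge1+\frac k{16}\ge1+\frac{x}{3200}.$$

In both cases $a_m\le2\varepsilon$ and $b_{m,L}\ge\eta'>0$. Theorem 1 then gives $a_m>0$. Thus the theorem holds with $c=10^{-6}$. ∎

### Dependence on the Alphabet Size

Theorem 2 places no restriction on the number $D$ of states. For first order kernels, a factor that grows as a power of $D$ does occur, and it requires one-way transitions.

**Proposition 1** There are absolute constants $c',K'>0$ such that the following hold.

(a) For every large $D$ there are a graph with at most $D$ states, a dimension $m$ and a finite family $\mathcal M$ with $b_{m,1}\ge c'D^{2/3}a_m>0$.

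(b) Suppose that $G$ has $D$ states and that $xy\in\mathcal E$ implies $yx\in\mathcal E$. Then $b_{m,1}\le(1+K'\log D)\,a_m$ for all $m$ and $\mathcal M$.

*Proof:* For (a), apply Lemmas 7 and 4 with $L=1$ and $m=5000k^2$. The graph has $O(k^{3/2})$ states, and the ratio is at least $k/11$.

For (b), we use the following consequence of [3, 4]. For any metric on $D$ points there is a random weighted tree on these points whose distances dominate the metric and exceed it, in expectation, by a factor at most $K''\log D$. Here $K''$ is an absolute constant.

Apply this to the graph distance. Replace each tree edge by a shortest path of $G$, reversing that path for the opposite direction. The tree route from $x$ to $y$ becomes a path $P_{xy}$ of $G$, and $E|P_{xy}|\le K''\log D$ for $xy\in\mathcal E$. Given an $\varepsilon$-fit, put

$$g(xy)=E\Big[v(xy\bullet P_{yx})-\tfrac12v(P_{xy}\bullet P_{yx})\Big].$$

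By (4), this is within $\varepsilon(1+2K''\log D)$ of

$$f(xy)+\tfrac12E\big[f(P_{yx})-f(P_{xy})\big].$$

An antisymmetric edge function on a tree is the difference of a function of the endpoints. So the second term sums to zero on every loop. Thus (5) holds with $K=1+2K''\log D$, and Lemma 1 finishes the proof. ∎

For general graphs Theorem 1 gives a factor at most $4D$. We have not determined the worst order in $D$ between $D^{2/3}$ and $D$, nor whether the bound in (b) is sharp.
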